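# A Factor-Five Barrier for Minimizing Multiclass Domain Adaptation Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayesian adaptation bound of Sicilia et al. (2022) scores a multiclass predictor by its source risk plus a model-dependent divergence. We determine how well this score can be minimized when empirical risk minimization (ERM) is available. Training on the source alone comes within a factor 5 of the optimum, and no efficient algorithm has a better guarantee. Beating 5 is NP-hard for depth-two decision trees, where ERM takes polynomial time, and needs exponentially many ERM calls for general classes. We then change the bound so that the barrier disappears. The new score can be minimized to accuracy $\varepsilon$ with $O(1/\varepsilon^2)$ calls, and its optimum is smaller by a factor whose supremum is exactly 5. Finally, we show that the $\mathcal H\Delta\mathcal H$-divergence has no efficient reduction to ERM over $\mathcal H$, and we find the exact error of computing the $h\Delta\mathcal H$-divergence by relabeling the sample.

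## 1 Introduction

An adaptation bound certifies a given model, and it also suggests looking for the model with the best certificate. Both uses involve a supremum over hypotheses. Since Ben-David et al. (2010), the usual way to handle this supremum has been to rewrite it as a classification problem. Sicilia et al. (2022) carry this program to multiclass learners and meet three obstacles. One of their divergences calls for ERM over pairs of hypotheses. The other calls for a search over labeling functions, which they leave open. Its average under a Gibbs predictor calls for a new training run for every Monte-Carlo draw.

We ask which uses of their bound are really as easy as ERM. To separate this question from the hardness of ERM itself, we work either with an exact ERM oracle or with a standard class for which ERM is easy.

Our main result concerns minimization. Any source risk minimizer is within a factor 5 of the best value of source risk plus divergence (Thm. 2). This learner never looks at the target sample, so one might expect to do much better. We prove that the factor is optimal, both under $\mathsf P\ne\mathsf{NP}$ (Thm. 3) and unconditionally in the oracle model (Thm. 4).

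The barrier comes from the order of an expectation and a supremum. Exchanging them gives a tighter bound that ERM can evaluate and minimize, and the exchange gains up to the same factor 5 (Thm. 5). It also removes the third obstacle above. We then show that the first obstacle is unavoidable (Thm. 6), and determine what it takes to remove the second (Thm. 7).

## 2 Background

### 2.1 Notation and Assumptions

Let $\mathcal Y=\{0,\dots,C-1\}$ with $C\ge2$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. The source sample $S$ has size $n$. The target sample $T$ has size $m$, and only its unlabeled part $T_X$ is observed. We identify samples with their empirical distributions and write $\mathbf R$ for the 01-risk. Define

$$\mathbf D_S(h,g)=\Pr_{X\sim S_X}(h(X)\ne g(X)),\qquad \Gamma(h,g)=\mathbf D_T(h,g)-\mathbf D_S(h,g),$$

where $\mathbf D_T$ is defined like $\mathbf D_S$. The empirical $h\Delta\mathcal H$- and $\mathcal H\Delta\mathcal H$-divergences are

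$$\mathbf d_h=\max_{g\in\mathcal H}|\Gamma(h,g)|,\qquad \mathbf d_{\mathcal H\Delta\mathcal H}=\max_{h\in\mathcal H}\mathbf d_h .$$

A Gibbs predictor is a distribution $\mathbb Q$ over $\mathcal H$. The quantities $\mathbf R_S(\mathbb Q)$, $\mathbf D_S(\mathbb Q,g)$ and $\Gamma(\mathbb Q,g)$ are averages over $H\sim\mathbb Q$.

**ERM Calls.** Let $x_1,\dots,x_{n+m}$ be the entries of $S_X$ and $T_X$. A *call* supplies weights $w(i,y)\ge0$. It receives the predictions on these entries of some $h\in\mathcal H$ that minimizes $\sum_{i,y}w(i,y)1[h(x_i)\ne y]$. Equivalently, $h$ maximizes $\sum_i w(i,h(x_i))$. Adding a constant to all weights of an entry does not change the maximizers. So one call optimizes any objective of the form $\sum_i c(i,h(x_i))$, and two calls compute $\mathbf d_h$.

An oracle algorithm knows $S$ and $T_X$ and learns about $\mathcal H$ through calls. It may be randomized, adaptive and computationally unbounded. It must work however the oracle breaks ties.

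**Depth-Two Trees.** Here a point is a list of categorical features, whose number and ranges are part of the input. The root of a tree splits on one feature and has a child for each value. Each child is a leaf or splits on one more feature, and leaves carry labels in $\mathcal Y$. A call can be answered in polynomial time by trying every root feature and optimizing its children separately (see Auer et al., 1995).

### 2.2 An Existing Adaptation Bound

**Theorem 1** (Sicilia et al., 2022, Thm. 2). *Fix a prior $\mathbb P$ over $\mathcal H$ and $\delta>0$, and let $T\sim\mathbb T^m$ with $m\ge 8$. With probability at least $1-\delta$, every $\mathbb Q$ satisfies*

$$\mathbf R_{\mathbb T}(\mathbb Q)\le\tilde\lambda+F(\mathbb Q)+\sqrt{\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln(\sqrt{4m}/\delta)}{2m}},\tag{1}$$

*where $\tilde\lambda=\min_{\eta\in\mathcal H}\{\mathbf R_S(\eta)+\mathbf R_T(\eta)\}$ and*

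$$F(\mathbb Q)=\mathbf R_S(\mathbb Q)+\mathbf E_{H\sim\mathbb Q}[\mathbf d_H].$$

The adaptability $\tilde\lambda$ does not depend on $\mathbb Q$. For a finite class with a uniform prior, the last term vanishes uniformly as $m$ grows. What remains for the learner to minimize is $F$. We write $F(h)=\mathbf R_S(h)+\mathbf d_h$ and $F^*=\min_hF(h)=\min_{\mathbb Q}F(\mathbb Q)$.

**Optimization over Pairs.** One may replace $\mathbf d_H$ by $\mathbf d_{\mathcal H\Delta\mathcal H}$, which removes the expectation. Sicilia et al. reduce this divergence to ERM over the disagreement class $\mathcal H\Delta\mathcal H$ and propose a surrogate loss for that problem.

**Choice of Labeling Function.** Their Thm. 5 reduces $\mathbf d_h$ to ERM over $\mathcal H$, with one sample labeled by a function $\bar h$ that disagrees with $h$ everywhere. For $C>2$, the function $\bar h$ must be optimized too. They use the second most confident label of $h$ as a heuristic.

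**Monte-Carlo Estimation.** Estimating $\mathbf E[\mathbf d_H]$ by sampling requires new training for each draw of $H$. Their Thm. 6 avoids this through a flatness assumption that involves the target labels.

### 2.3 Other Related Works

Model-dependent divergences were used earlier by Kuroki et al. (2019), who reduce the binary case to ERM, and by Zhang et al. (2019), who minimize a margin version of $F$ adversarially. Rosenfeld and Garg (2023) and Marchant et al. (2026) study surrogates for the inner maximization. We know of no earlier approximation threshold for minimizing $F$ given ERM.

Mansour et al. (2009) relate computing $\mathbf d_{\mathcal H\Delta\mathcal H}$ to agnostic learning. Chandrasekaran et al. (2024) prove it hard for threshold classes, where ERM is itself hard. The closest precedents for hardness despite easy ERM are due to Okoroafor (2026a,b). In multicalibration and multi-group learning, these works show that an error measure can be hard to approximate within some constant factor, and that exact optimization over a pair of classes can be NP-hard, even with linear-time ERM. Our thresholds are optimal and hold for a standard class. Oracle lower bounds are also known in online learning (Hazan and Koren, 2016; Wu, 2026), and we share the general idea of hiding a good hypothesis from the oracle.

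We borrow three further tools. The first is the view of Label Cover as a robust constraint system (Dinur and Harsha, 2013). The second is the use of auxiliary variables to solve bilinear games with linear optimization oracles (Cox et al., 2017). The third is to reward disagreement by supplying all other labels (Ishida et al., 2017; Ginsberg et al., 2023).

## 3 Proposed Bounds and Their Limits

All results hold for every fixed $C\ge2$. Appendix A contains the proofs.

### 3.1 Minimizing the Adaptation Bound

We begin with what can be achieved without the target sample.

**Theorem 2.** *Let $\hat h$ minimize $\mathbf R_S$ over $\mathcal H$. Then*

$$F(\hat h)\le\min_{h\in\mathcal H}\{5\,\mathbf R_S(h)+2\,\mathbf d_h\}\le5F^*.$$

The proof uses only triangle inequalities. Nevertheless, both coefficients are optimal among efficient algorithms, at every rational ratio of risk to divergence.

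**Theorem 3.** *For each $\varepsilon\in(0,1)$ there is $b_0>0$ with the following property. Fix rationals $r,d\ge0$ such that $b=r+d/2$ lies in $(0,b_0]$. For depth-two trees, given $S$ and $T_X$, it is NP-hard to distinguish between:*

- ***Yes:*** *some tree $h$ has $\mathbf R_S(h)=r$ and $\mathbf d_h\le d+\varepsilon b$.*
- ***No:*** *every tree, and so every Gibbs predictor, has $F\ge5r+2d-\varepsilon b$.*

**Corollary 1.** *Unless $\mathsf P=\mathsf{NP}$, no polynomial-time learner of depth-two trees can guarantee either of the following for its output $h$.*

1. *$F(h)\le\min_g\{A\,\mathbf R_S(g)+B\,\mathbf d_g\}$, for constants $A,B\ge0$ with $A<5$ or $B<2$.*
2. *$\tilde\lambda+F(h)\le c\,(\tilde\lambda+F^*)$ for all target labels, for a constant $c<3$.*

*Source-only training attains $A=5$, $B=2$ and $c=3$.*

In the oracle model, the same threshold holds without any complexity assumption.

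**Theorem 4.** *Let $\varepsilon,r,d,b$ be as in Thm. 3, with $b_0$ decreased if needed. For each $N\ge2$ there are samples of size $n=m=O(\ln N)$ and a random class of at most $2N+2$ hypotheses such that:*

1. *The class always contains an $h$ with $\mathbf R_S(h)=r$ and $\mathbf d_h\le d+\varepsilon b$.*
2. *Every algorithm that makes at most $q$ calls and outputs a Gibbs predictor $\mathbb Q$ has*
$$\mathbf E[F(\mathbb Q)]\ge(5r+2d)\Big(1-\frac{2q+1}{N}\Big).$$

*Conversely, $2|\mathcal H|$ calls always suffice to list a finite class on the samples, and hence to minimize $F$ exactly.*

So one call achieves the factor 5, while any smaller constant needs $\Theta(|\mathcal H|)$ calls in the worst case. This number can be exponential in the sample size.

**Summary of Approach.** Take $d=0$. We build many candidates with source risk $r$ and nearly disjoint error sets. A candidate may have a *critic*, which is a hypothesis that copies its mistakes on the source and reverses them on the target. A critic has $\Gamma=4r$ with its own candidate and $\Gamma\approx0$ with the others. Minimizing $F$ then amounts to finding a candidate that has no critic. In Thm. 3, candidates encode assignments to a constraint system, and critics exist for local assignments that are far from satisfying.

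**Comparison to Disparity Discrepancy.** Zhang et al. (2019) define their 01-loss divergence without the absolute value. Thms. 2–4 hold for that definition too. The proof of Thm. 2 works one-sidedly, and every critic used in the lower bounds has positive $\Gamma$.

**Random Samples.** The hard samples may also be treated as populations. Since $\ln|\mathcal H|$ is polynomial in the input size, Hoeffding's inequality and a union bound over pairs show that polynomially many i.i.d. draws preserve all risks and disagreements to any fixed accuracy. The hardness therefore persists for i.i.d. data, under randomized reductions.

### 3.2 A Tighter Bound That Can Be Minimized

In $F(\mathbb Q)$, the critic is chosen after $H$ is drawn. The proof of Thm. 1 needs only one critic, namely the hypothesis that attains $\tilde\lambda$. This suggests the score

$$G(\mathbb Q)=\mathbf R_S(\mathbb Q)+\max_{g\in\mathcal H}|\Gamma(\mathbb Q,g)|,\qquad G^*=\min_{\mathbb Q}G(\mathbb Q).$$

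Its second term is the usual model-dependent divergence, applied to a randomized classifier. It differs from the divergence of Germain et al. (2020), which averages over both hypotheses. Jensen's inequality gives $G\le F$.

**Theorem 5.**

1. *Thm. 1 holds with $G$ in place of $F$.*
2. *Two calls compute $G(\mathbb Q)$ from the label probabilities of $\mathbb Q$ on the samples.*
3. *For every $q\ge1$, $3q$ calls suffice to find $\mathbb Q$ with $G(\mathbb Q)\le G^*+20/\sqrt q$.*
4. *Always $G^*\le F^*\le5G^*$, and the constant 5 cannot be lowered.*

**Comparison to Thm. 1.** The number of calls does not depend on $n$, $m$, $C$ or $\mathcal H$. With $G$, an efficient learner obtains a score of at most $F^*+\varepsilon$. With $F$, the best guarantee is $5F^*$. No flatness assumption is needed, and draws from $\mathbb Q$ are used only to estimate label probabilities, which requires no training.

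### 3.3 Computing Multiclass Divergence

#### 3.3.1 The $\mathcal H\Delta\mathcal H$-divergence

**Theorem 6.** *Fix $\varepsilon\in(0,1)$, and consider the problem of distinguishing $\mathbf d_{\mathcal H\Delta\mathcal H}=1$ from $\mathbf d_{\mathcal H\Delta\mathcal H}\le\varepsilon$.*

1. *The problem is NP-hard for depth-two trees.*
2. *Solving it with probability $2/3$ requires at least $N/6$ calls, even when $|\mathcal H|\le N+1$ and $n=m=O(\ln N)$.*

The divergence lies in $[0,1]$, so no efficient estimator improves by a constant on the worst-case error of always answering $1/2$. By the listing procedure in Thm. 4, the second statement is tight up to a constant factor. For the same trees, $\mathbf d_h$ can be computed exactly in polynomial time.

#### 3.3.2 The $h\Delta\mathcal H$-divergence

A *$k$-label call* gives positive weight to at most $k$ labels for each sample entry. Any method that chooses $\bar h$ and then runs ERM makes 1-label calls. This remains true if the method reweights the sample or revises $\bar h$ after each call.

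**Theorem 7.** *Let $1\le k\le C-1$ and $\tau=k/(C-1)$.*

1. *Given $h$, $2(C-1)$ $k$-label calls produce an estimate in $[\mathbf d_h-(1-\tau),\,\mathbf d_h]$. For $k=C-1$, two calls give $\mathbf d_h$ exactly.*
2. *Let $n=m$ and $0<\varepsilon<1-\tau$. Distinguishing $\mathbf d_h=0$ from $\mathbf d_h\ge1-\tau-\varepsilon$ with probability $2/3$ requires at least $e^{2\varepsilon^2n}/3$ $k$-label calls.*

This answers the question about $\bar h$ in the oracle model. With ten classes, for example, no subexponential relabeling scheme separates divergence $0$ from divergence $0.88$. Supplying all $C-1$ other labels gives an exact maximizer $g$. An optimal $\bar h$ is then obtained by following $g$ wherever $g\ne h$, as in the proof of Thm. 5 of Sicilia et al. That device is known. The new content of Thm. 7 is that no smaller number of labels suffices, together with the exact loss for each $k$.

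## 4 Conclusion

For the bound of Sicilia et al., source-only training has the best approximation ratio available to an efficient learner. That ratio is 5, or 3 when the adaptability is included. Averaging the Gibbs predictor before choosing the critic removes the barrier. We note two limits of these results.

**Worst-Case Instances.** The lower bounds concern the value of the certificate, and they approach the ratio 5 at small risks. They do not say that target data cannot reduce the true target error. It would be useful to identify classes on which $F$ is easier to minimize.

**The Complexity Term.** The algorithm of Thm. 5 returns a finite mixture. Its KL term is at most $\ln|\mathcal H|$ under a uniform prior, but the algorithm does not minimize that term. Handling a general prior would need some access to the prior beyond ERM.

## A Proofs

### A.1 Theorem 2

We prove a stronger inequality, which is also used for Thm. 5. For every $\mathbb Q$,

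$$F(\hat h)\le2G(\mathbb Q)+3\mathbf R_S(\hat h).\tag{2}$$

*Proof.* Let $\bar d=\max_g|\Gamma(\mathbb Q,g)|$. Disagreement obeys the triangle inequality, so for every $g\in\mathcal H$,

$$
\begin{aligned}
|\Gamma(\hat h,g)-\Gamma(\mathbb Q,g)|&\le\mathbf D_S(\mathbb Q,\hat h)+\mathbf D_T(\mathbb Q,\hat h)\\
&=2\mathbf D_S(\mathbb Q,\hat h)+\Gamma(\mathbb Q,\hat h)\\
&\le2\mathbf R_S(\mathbb Q)+2\mathbf R_S(\hat h)+\bar d .
\end{aligned}
$$

Hence $\mathbf d_{\hat h}\le2G(\mathbb Q)+2\mathbf R_S(\hat h)$, which gives (2). For Thm. 2, let $\mathbb Q$ be a point mass at $h$ and use $\mathbf R_S(\hat h)\le\mathbf R_S(h)$. ∎

### A.2 Theorem 3

We first build a small adaptation problem with candidates and critics. We then place one copy of it on each edge of a Label Cover instance.

#### A.2.1 The Gadget

Fix an alphabet $\Sigma$ of size $K\ge2$. A *gadget* has a labeled source distribution and a target distribution, on disjoint finite sets $\Omega_S$ and $\Omega_T$. It also has functions $\alpha_a,\beta_a:\Omega_S\cup\Omega_T\to\{0,1\}$ for $a\in\Sigma$, which we call *bits*. We require that, on each side, the joint law of the bits is unchanged when all of them are complemented. Our probabilities are rational. By splitting points, we may therefore take both distributions to be uniform, with $|\Omega_S|=|\Omega_T|$.

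Assume $0<b=r+d/2\le1/(36K)$. In the *risk gadget*, a point consists of a fair bit $\xi$ and an independent symbol $\zeta\in\Sigma\cup\{\top,\bot\}$. The source label is $\xi$. The rest is given below, with all remaining probability on $\bot$.

| | Source | Target |
|---|---|---|
| $\Pr(\zeta=a)$ for each $a\in\Sigma$ | $r$ | $b$ |
| $\Pr(\zeta=\top)$ | $1/4$ | $1/4+(4-K)b$ |
| $\alpha_a$ | $\xi\oplus1[\zeta=a]$ | $\xi\oplus1[\zeta=a]$ |
| $\beta_a$ | $\xi\oplus1[\zeta\in\{a,\top\}]$ | $\xi\oplus1[\zeta\notin\{a,\bot\}]$ |

Flipping $\xi$ complements every bit and the label. The source risk of $\alpha_a$ is $r$, and that of $\beta_a$ is $1/4+r$. Both are at most $1/2$. On the target, $\Pr(\zeta\ne\bot)=1/4+4b$. For $a\ne a'$ we obtain the following values.

| Pair | $\mathbf D_S$ | $\mathbf D_T$ | $\Gamma$ |
|---|---|---|---|
| $(\alpha_a,\alpha_{a'})$ or $(\beta_a,\beta_{a'})$ | $2r$ | $2b$ | $d$ |
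| $(\alpha_a,\beta_{a'})$ | $1/4+2r$ | $1/4+2b$ | $d$ |
| $(\alpha_a,\beta_a)$ | $1/4$ | $1/4+4b$ | $4b$ |

In particular, every pair of bits has $0\le\Gamma\le4b$. Note also that $r+4b=5r+2d$.

#### A.2.2 The Reduction

A Label Cover instance consists of a simple bipartite graph $(U,V,E)$ without isolated vertices, alphabets $\Lambda$ and $\Sigma$, and maps $\pi_{uv}:\Lambda\to\Sigma$ for $(u,v)\in E$. Labelings $\ell:U\to\Lambda$ and $\sigma:V\to\Sigma$ *satisfy* $(u,v)$ if $\pi_{uv}(\ell(u))=\sigma(v)$. The *value* is the largest fraction of edges that can be satisfied. We use the following standard result.

**Label Cover Hardness** (Arora et al., 1998; Raz, 1998; with bounded degree as in Feige, 1998). *For each $\gamma>0$ there are fixed alphabets and a fixed degree bound for which it is NP-hard to distinguish value $1$ from value at most $\gamma$.*

For a constant $M$, replace each vertex by $M$ copies and each edge by all $M^2$ edges between the copies. Copying a labeling shows that the value does not decrease. Choosing a random copy of each vertex shows that it does not increase. In the new graph, the degrees are bounded by a constant and lie between $M$ and $|E|/M$. In particular, $|U|,|V|\le|E|/M$. We use this graph from now on.

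Let $\mathcal N(u)$ be the set of neighbors of $u$. Call $t\in\Sigma^{\mathcal N(u)}$ *satisfying* if $t=(\pi_{uv}(l))_{v\in\mathcal N(u)}$ for some $l\in\Lambda$. Suppose we are given a gadget and a list $\mathcal L_u\subseteq\Sigma^{\mathcal N(u)}$ for each $u\in U$. The samples are $E\times\Omega_S$ and $E\times\Omega_T$, with source labels taken from the gadget. The point $((u,v),\omega)$ has the following features.

- The feature *left* equals $u$, and the feature *right* equals $v$.
- For $v'\in V$ and $a\in\Sigma$, the binary feature $x_{v',a}$ equals $\alpha_a(\omega)$ if $v'=v$, and $0$ otherwise.
- For $u'\in U$ and $t\in\mathcal L_{u'}$, the binary feature $x_{u',t}$ equals $\beta_{t(v)}(\omega)$ if $u'=u$, and $0$ otherwise.

A binary feature is *owned* by the vertex in its subscript. The gadget and the lists have constant size, so the construction takes polynomial time.

By the behavior of a tree *on an edge* $e$, we mean its behavior on the source and target points of $e$. We write $\Gamma_e$ for $\Gamma$ computed on these points. Then $\Gamma$ is the average of $\Gamma_e$ over $E$. For $\sigma:V\to\Sigma$, let $h_\sigma$ be the tree that splits on *right* and outputs $x_{v,\sigma(v)}$ at child $v$.

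#### A.2.3 Lemmas

The next two lemmas control every tree, including those that use the features or labels in unintended ways.

**Lemma 1.** *Let $f,f'$ be bits of a gadget, and let $p,p':\{0,1\}\to\mathcal Y$. Then*

$$\Gamma(p\circ f,p'\circ f')=c\,\Gamma(f,f'),$$

*where $c\in[-1,1]$ depends only on $p,p'$ and is zero if either is constant. In the risk gadget, $p\circ f$ has source risk at least $1/2$ unless $p$ is the identity.*

*Proof.* Define

$$A=\tfrac12\sum_{i=0}^11[p(i)\ne p'(i)],\qquad B=\tfrac12\sum_{i=0}^11[p(i)\ne p'(1-i)].$$

Suppose $f$ and $f'$ disagree with probability $s$ on one side. By invariance under complementing, $p\circ f$ and $p'\circ f'$ disagree there with probability $(1-s)A+sB$. So $c=B-A$. If either map is constant, then $A=B$.

For the last claim, apply the same formula with $f'=\xi$ and $p'$ the identity. Here $s\le1/2$. Also $A+B\ge1$, since each $p(i)$ differs from at least one of $0$ and $1$. If $p$ is not the identity, then $A\ge1/2$. The risk is therefore $(1-2s)A+s(A+B)\ge1/2$. ∎

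**Lemma 2.** *For every tree $h$ there are a side $W\in\{U,V\}$ and a set of at most $3|E|/M$ exceptional edges such that each $w\in W$ is of one of two types.*

- *Type (i): there are one feature $x$ owned by $w$ and one map $p$ such that $h=p\circ x$ on all edges at $w$.*
- *Type (ii): $h$ is constant on each non-exceptional edge at $w$. The constant may depend on the edge.*

*Proof.* Suppose the root splits on *left*. Take $W=U$ and consider the child $u$. If it splits on a feature owned by $u$, then $u$ has type (i). If it splits on a feature owned by some $v\in V$, then $h$ is constant on every edge at $u$ except possibly $(u,v)$, which we declare exceptional. In all other cases, $h$ is constant on every edge at $u$. There are at most $|U|\le|E|/M$ exceptional edges. The case of *right* is symmetric.

If the root splits on a binary feature, then the tree reads at most three binary features. Declare all edges at their owners exceptional. There are at most $3|E|/M$ of these. On any other edge, every feature that the tree reads is constant, so all vertices have type (ii). ∎

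#### A.2.4 Proof

Set $\kappa=\varepsilon/8$ and apply Label Cover hardness with $\gamma=\kappa^2$. Let $b_0=1/(36|\Sigma|)$ and $M=\lceil8/(\varepsilon b)\rceil$, and use the risk gadget. Let $\mathcal L_u$ consist of the tuples that agree with *each* satisfying tuple on at most a $\kappa$ fraction of $\mathcal N(u)$.

**Value 1.** Let $\sigma$ be the right half of a labeling that satisfies every edge. Then $\mathbf R_S(h_\sigma)=r$. Let $g$ be any tree, and apply Lemma 2 to $g$.

At a vertex of type (ii), Lemma 1 gives $\Gamma_e(h_\sigma,g)=0$ on each non-exceptional edge.

At a vertex $w$ of type (i), write $g=p\circ x$. By Lemma 1, $|\Gamma_e(h_\sigma,g)|\le\Gamma_e(h_\sigma,x)$. If $w\in V$, the right side is at most $d$. If $w=u\in U$ and $x=x_{u,t}$, it equals $4b$ when $t(v)=\sigma(v)$ and $d$ otherwise. The tuple $\sigma|_{\mathcal N(u)}$ is satisfying and $t\in\mathcal L_u$, so the first case covers at most a $\kappa$ fraction of the edges at $u$.

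Averaging over all edges gives

$$|\Gamma(h_\sigma,g)|\le d+4b\kappa+3/M\le d+\varepsilon b.$$

**Value at most $\kappa^2$.** Let $h$ be any tree, and apply Lemma 2 to $h$. Call $v\in V$ *faithful* if, for some $a$, the tree $h$ equals $x_{v,a}$ on all edges at $v$. In that case let $\sigma(v)=a$. Define $\sigma$ arbitrarily elsewhere. Let $\theta$ be the fraction of edges whose right end is not faithful.

On a non-exceptional edge whose right end is not faithful, $h$ is a constant, a relabeled $\beta$-bit, or an $\alpha$-bit relabeled by a map other than the identity. By Lemma 1, its source risk on that edge is at least $1/4$. Hence

$$\mathbf R_S(h)\ge(1-\theta)r+\tfrac14(\theta-3/M).\tag{3}$$

Call $u\in U$ *caught* if $\sigma|_{\mathcal N(u)}\in\mathcal L_u$. Each uncaught $u$ has a label that, together with $\sigma$, satisfies more than a $\kappa$ fraction of its edges. Since the value is at most $\kappa^2$, at most a $\kappa$ fraction of all edges have an uncaught left end.

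Let $g$ split on *left*. At a caught child $u$, it outputs $x_{u,t}$ with $t=\sigma|_{\mathcal N(u)}$. At the other children it outputs $0$. There are three cases for an edge $e$.

- If its left end is caught and its right end is faithful, then $\Gamma_e(h,g)=4b$. This covers at least a $1-\theta-\kappa$ fraction of the edges.
- If its left end is uncaught and its right end is faithful, then $\Gamma_e(h,g)=0$.
- If its right end is not faithful, then $\Gamma_e(h,g)\ge-4b$ by Lemma 1, unless $e$ is exceptional. In that case $\Gamma_e(h,g)\ge-1$.

Therefore

$$\mathbf d_h\ge\Gamma(h,g)\ge4b(1-\theta-\kappa)-4b\theta-3/M.\tag{4}$$

Adding (3) and (4) gives

$$F(h)\ge r+4b+\theta\big(\tfrac14-r-8b\big)-4b\kappa-4/M.$$

The coefficient of $\theta$ is nonnegative because $r\le b\le1/36$. Also $4b\kappa+4/M\le\varepsilon b$. So $F(h)\ge5r+2d-\varepsilon b$. ∎

### A.3 Corollary 1

*Proof.* For trees, $F(h)$ can be computed in polynomial time. So any learner that achieves $F(h)<5r+2d-\varepsilon b$ on all Yes instances decides the problem in Thm. 3. We check this inequality in each case, with $\varepsilon$ small in terms of the given constants.

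If $A<5$, take $d=0$. The learner achieves $F(h)\le(A+B\varepsilon)r<(5-\varepsilon)r$.

If $B<2$, take $r=0$. It achieves $F(h)\le B(1+\varepsilon/2)d<(2-\varepsilon/2)d$.

For the second statement, we may assume $1\le c<3$. Take $d=0$ and label $T$ by the tree from the Yes case, so that $\tilde\lambda\le r$. The learner does not see these labels, so the reduction need not compute them. It achieves

$$F(h)\le(c-1)r+c(1+\varepsilon)r<(5-\varepsilon)r.$$

Finally, Thm. 2 gives $A=5$ and $B=2$. Since $\mathbf R_S(\hat h)\le\min\{\tilde\lambda,F^*\}$, inequality (2) gives $F(\hat h)\le3F^*+2\tilde\lambda$, which is the case $c=3$. ∎

### A.4 Theorem 4

We replace the Label Cover instance by a code.

#### A.4.1 Construction

Given $\kappa\in(0,1)$, take $K=\lceil2/\kappa\rceil$ and $L=\lceil4\ln(N+1)/\kappa^2\rceil$. By Hoeffding's inequality, two uniform words in $\Sigma^L$ agree on more than a $\kappa$ fraction of positions with probability at most $e^{-L\kappa^2/2}\le(N+1)^{-2}$. A union bound gives words $w_0,\dots,w_N$ whose pairwise agreement is at most $\kappa$.

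For a gadget over $\Sigma$, use the samples $[L]\times\Omega_S$ and $[L]\times\Omega_T$, and let $\mathcal X$ be their union. Define

$$h_i(j,\omega)=\alpha_{w_i(j)}(\omega),\qquad g_i(j,\omega)=\beta_{w_i(j)}(\omega).$$

The $2K$ bits of each gadget we use are distinct functions, so these $2N+2$ hypotheses are distinct. Every class below is a subset of them. The oracle breaks ties by a fixed order.

**Lemma 3.** *Let $\mathcal H^0$ be a random nonempty class. Suppose its intersection with $\{h_0,g_0\}$ is fixed, and its intersections with $\{h_i,g_i\}$ for $i\in[N]$ are independent. Suppose also that each of these $2N$ hypotheses is present with probability $1/2$.*

*Let $I$ be an independent uniform index in $[N]$, and let $\mathcal H^1$ differ from $\mathcal H^0$ only within $\{h_I,g_I\}$. Run an algorithm making at most $q$ calls on both classes, with the same random seed. Then the two runs differ with probability at most $2q/N$.*

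*Proof.* Answer each call on $\mathcal H^0$ by scanning all $2N+2$ hypotheses in order of loss, with the fixed tie-breaking, until a member is reached. Say that $i\in[N]$ is *inspected* once $h_i$ or $g_i$ has been scanned.

When $i$ is first inspected, its intersection with $\mathcal H^0$ is independent of everything seen so far. So that step ends the call with probability $1/2$. At most $q$ calls end, and hence the expected number of inspected indices is at most $2q$. The index $I$ is independent of this run, so it is inspected with probability at most $2q/N$. If it is not inspected, every scan gives the same answer on $\mathcal H^1$. ∎

#### A.4.2 Proof

Use the risk gadget with $\kappa=\varepsilon/4$ and $b\le1/(36K)$. The second table in A.2.1 gives $\Gamma(h_i,g_i)=4b$. Any two hypotheses with different indices have

$$0\le\Gamma\le d+4b\kappa=d+\varepsilon b.\tag{5}$$

Let $\mathcal H^0$ contain $h_0$ and $g_0$. For each $i\in[N]$, include both or neither of $h_i,g_i$ according to a fair coin. Form $\mathcal H^1$ by putting $h_I$ in and leaving $g_I$ out. This is the random class of the theorem.

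By (5), $h_I$ has risk $r$ and divergence at most $d+\varepsilon b$ in $\mathcal H^1$. Every other member has risk at least $r$ and has its partner in the class. So every other member has $F\ge r+4b=5r+2d$.

The output on $\mathcal H^0$ is independent of $I$, so its expected mass on $h_I$ is at most $1/N$. By Lemma 3, the output on $\mathcal H^1$ has expected mass at most $(2q+1)/N$ on $h_I$. This proves the lower bound.

For the converse, identify hypotheses with their predictions on the samples. A *box* is a set of prediction vectors obtained by restricting the allowed labels at each entry. One call finds a member of $\mathcal H$ in the unrestricted box.

Given a box and a known member $h$, one call finds the member of that box farthest from $h$ in Hamming distance, since large penalties can enforce the restrictions. If the answer is $h$, the box has no other member. Otherwise, choose an entry at which the two differ, and split the box according to whether the label there equals that of $h$. Each new box has a known member. The resulting binary tree has at most $|\mathcal H|$ leaves, so the total number of calls is at most $1+(2|\mathcal H|-1)$. ∎

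### A.5 Theorem 5

*Proof of 1.* Let $\eta$ attain $\tilde\lambda$. Two triangle inequalities give

$$\mathbf R_T(\mathbb Q)\le\mathbf R_T(\eta)+\mathbf D_S(\mathbb Q,\eta)+\Gamma(\mathbb Q,\eta)\le\tilde\lambda+G(\mathbb Q).$$

The bound of Maurer (2004), combined with Pinsker's inequality, states that with probability at least $1-\delta$, the gap $\mathbf R_{\mathbb T}(\mathbb Q)-\mathbf R_T(\mathbb Q)$ is at most the last term of (1) for all $\mathbb Q$. This is Lemma 4 of Sicilia et al. Adding the two inequalities proves the claim.

*Proof of 2.* Given the label probabilities of $\mathbb Q$, each of $\pm\Gamma(\mathbb Q,g)$ has the form $\sum_ic(i,g(x_i))$.

*Proof of 3.* Consider vectors indexed by pairs of an entry and a label. In the inner product, give source coordinates weight $1/n$ and target coordinates weight $1/m$. Let $e_h$ be the one-hot encoding of $h$, and let $e_{\mathbb Q}=\mathbf E[e_H]$. Let $y$ encode the source labels and vanish on the target. Let $J$ negate the target coordinates. Then $\Gamma(h,g)=\langle e_h,Je_g\rangle$ and $\mathbf R_S(h)=1-\langle e_h,y\rangle$. Hence

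$$G(\mathbb Q)=1+\max_{c\in\mathcal C}\langle e_{\mathbb Q},c\rangle,\qquad\mathcal C=\{\pm Je_g-y:g\in\mathcal H\}.$$

Every $e_{\mathbb Q}$ and every $c\in\mathcal C$ lies in the ball of radius $\sqrt5$ about the origin. Let $\Pi$ be the projection onto this ball.

Set $u_1=z_1=0$ and $s=1/(2\sqrt q)$. In round $t=1,\dots,q$, use one call to find $h_t$ minimizing $\langle e_h,z_t\rangle$. Use two calls to find $c_t\in\mathcal C$ maximizing $\langle u_t,c\rangle$. Then update

$$z_{t+1}=\Pi\big(z_t+s(e_{h_t}-u_t)\big),\qquad u_{t+1}=\Pi\big(u_t+s(z_t-c_t)\big).$$

For any $\mathbb Q$ and any $c\in\mathcal C$,

$$\langle e_{h_t},c\rangle-\langle e_{\mathbb Q},c_t\rangle\le\langle e_{h_t}-u_t,\,c-z_t\rangle+\langle z_t-c_t,\,e_{\mathbb Q}-u_t\rangle.\tag{6}$$

Indeed, the right side minus the left side equals $\langle e_{\mathbb Q}-e_{h_t},z_t\rangle+\langle u_t,c_t-c\rangle$, and both terms are nonnegative.

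We bound the right side as in Zinkevich (2003). Projection does not increase distances, and $\|e_{h_t}-u_t\|^2\le20$. So

$$2s\langle e_{h_t}-u_t,\,c-z_t\rangle\le\|z_t-c\|^2-\|z_{t+1}-c\|^2+20s^2.$$

Summed over $t$, the first term on the right of (6) is thus at most $5/(2s)+10sq=10\sqrt q$. The same argument applies to the second term.

Let $\bar{\mathbb Q}$ be the uniform mixture of $h_1,\dots,h_q$. Averaging (6) and maximizing over $c$ gives $G(\bar{\mathbb Q})\le G(\mathbb Q)+20/\sqrt q$ for every $\mathbb Q$.

*Proof of 4.* We have $G\le F$. Inequality (2) and $\mathbf R_S(\hat h)\le G^*$ give $F^*\le5G^*$.

For sharpness, use the construction of A.4 with $d=0$, and let $\mathcal H$ contain $h_i$ and $g_i$ for every $i\in[N]$. Then $F^*\ge5r$. If $\mathbb Q$ is uniform on $h_1,\dots,h_N$, then (5) gives $G(\mathbb Q)\le r(1+\varepsilon+4/N)$. Let $\varepsilon\to0$ and $N\to\infty$. ∎

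### A.6 Theorem 6

We reuse both constructions with a simpler gadget. On each side, draw a uniform $\zeta\in\{0,1\}^\Sigma$. Let $\alpha_a=\zeta_a$ on both sides. Let $\beta_a=\zeta_a$ on the source and $\beta_a=1-\zeta_a$ on the target. The source labels play no role. Complementing $\zeta$ complements all bits, so this is a gadget. It has $\Gamma(\alpha_a,\beta_a)=1$, and every other pair of bits has $\Gamma=0$.

*Proof of 1.* Use the reduction of A.2.2 with $\gamma=\varepsilon/2$ and $M=\lceil12/\varepsilon\rceil$. This time, let $\mathcal L_u$ be the set of satisfying tuples.

If the value is 1, take $\sigma$ from a satisfying labeling. Let $g$ split on *left* and output $x_{u,t}$ at child $u$, where $t=\sigma|_{\mathcal N(u)}$. Then $\Gamma(h_\sigma,g)=1$.

Now suppose the value is at most $\gamma$. Apply Lemma 2 to any two trees $h$ and $g$. Consider an edge $e=(u,v)$ that is exceptional for neither. By Lemma 1, $\Gamma_e(h,g)=0$ unless all of the following hold:

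- One tree has side $U$, and $u$ has type (i) with some feature $x_{u,t}$.
- The other has side $V$, and $v$ has type (i) with some feature $x_{v,a}$.
- These features satisfy $t(v)=a$.

Here $t$ is satisfying and depends only on $u$, while $a$ depends only on $v$. These choices therefore extend to a Label Cover labeling that satisfies every such edge. Hence $|\Gamma(h,g)|\le\gamma+6/M\le\varepsilon$.

*Proof of 2.* Use the construction of A.4.1 with $\kappa=\varepsilon$. For each $i\in[N]$, put exactly one of $h_i,g_i$ into $\mathcal H^0$ according to a fair coin, and include nothing else. Distinct members have different indices, so the divergence of $\mathcal H^0$ is at most $\varepsilon$. The class $\mathcal H^1=\mathcal H^0\cup\{h_I,g_I\}$ has divergence 1. A successful algorithm must behave differently on the two classes with probability at least $1/3$. Lemma 3 then gives $q\ge N/6$. ∎

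### A.7 Theorem 7

*Proof of 1.* Arrange $1,\dots,C-1$ in a cycle. Let $A_j$ be the $k$ consecutive elements starting at $j$, and define

$$\Gamma^j(g)=\Pr_{X\sim T_X}\big((g(X)-h(X))\bmod C\in A_j\big)-\mathbf D_S(h,g).$$

One $k$-label call maximizes $\Gamma^j$. It gives each source entry $x$ the label $h(x)$ with weight $1/n$. It gives each target entry $x$ the labels $h(x)+A_j$ modulo $C$, each with weight $1/m$.

We have $\Gamma^j(g)\le\Gamma(h,g)$. The average of $\Gamma^j(g)$ over $j$ is

$$\tau\,\mathbf D_T(h,g)-\mathbf D_S(h,g)\ge\Gamma(h,g)-(1-\tau).$$

So one of the $C-1$ answers has $\Gamma(h,\cdot)$ within $1-\tau$ of its maximum. Exchanging the two samples handles $-\Gamma$. We report the largest $|\Gamma(h,g)|$ among all answers. When $k=C-1$, the sets $A_j$ coincide, and two calls suffice.

*Proof of 2.* Let $\mathcal X$ consist of $n$ source points and $n$ target points, all distinct, and let $h\equiv0$. Let $\mathcal H^0$ contain every function that has equally many nonzero labels on the two samples. For this class, $\mathbf d_h=0$.

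Set $s=\lfloor(\tau+\varepsilon)n\rfloor$. Let $g^*$ equal 1 on the first $s$ source points and 0 on the other source points. On the target, give it independent uniform labels in $\{1,\dots,C-1\}$. For $\mathcal H^1=\mathcal H^0\cup\{g^*\}$, we have

$$\mathbf d_h=1-s/n\ge1-\tau-\varepsilon.$$

Let the oracle for $\mathcal H^1$ return the answer for $\mathcal H^0$ whenever that answer is still optimal.

Fix a $k$-label call that does not depend on $g^*$. Let $Z$ be the set of target points at which the label of $g^*$ has positive weight. Each target point belongs to $Z$ independently, with probability at most $\tau$. By Hoeffding's inequality, $|Z|\le s$ except with probability $e^{-2\varepsilon^2n}$.

On that event, change $g^*$ to 0 at $n-s$ target points outside $Z$. This does not increase its loss, because its labels at those points had weight zero. The resulting function lies in $\mathcal H^0$. So the two oracles give the same answer.

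The calls made in the run on $\mathcal H^0$ do not depend on $g^*$. If there are at most $q$ of them, the two runs differ with probability at most $qe^{-2\varepsilon^2n}$. Success requires this probability to be at least $1/3$. ∎
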